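# Renewable quantile regression with small bandwidths for streams of bounded batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantile regression on pooled data, smoothing is a computational aid, and the bandwidth may be as small as one likes. This paper asks whether the same is true of the renewable estimator of Jiang and Yu (2022, Neurocomputing). We consider i.i.d. data of fixed dimension arriving in batches of bounded size. The covariates are bounded and do not concentrate near a proper subspace, the error density is regular and positive, and the kernel has light tails. After $N$ observations the bandwidth has order $N^{-\gamma}$, with $\gamma>1/4$. We show that the estimator is strongly consistent for every such $\gamma$, and is first-order equivalent to the pooled estimator if and only if $\gamma<1$. For $\gamma>1$, its error is almost surely $(\ln N)^{-\kappa/\ln\gamma+o(1)}$. The constant $\kappa\in(0,1]$ is given by the Lyapunov exponent of a random matrix product driven by volume sampling. With one coefficient, $\kappa=1$ and the logarithm of the error is asymptotically normal.

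**Keywords:** Quantile regression; Streaming data; Online updating; Bandwidth; Lyapunov exponent

## 1. Introduction

When data arrive continually and cannot be stored, a model must be refitted from the newest observations and a summary of the earlier ones. Let $D_1,D_2,\ldots$ be the batches of such a stream, with sizes $n_1,n_2,\ldots$, and put $N_b=\sum_{j\le b}n_j$. The renewable method of [13] summarizes the past by the latest estimate and an accumulated Hessian matrix.

We study the quantile regression (QR) model [12]

$$Y=X^\top\beta_0+\varepsilon,\qquad P(\varepsilon\le0\mid X)=\tau,\tag{1.1}$$

where $X\in\mathbb R^p$ and $0<\tau<1$. The check loss $\rho_\tau(r)=r\{\tau-I(r<0)\}$ has no useful Hessian, so online QR needs a further device. Early proposals are [4] and [18]. Jiang and Yu [10] applied the renewable method to the convolution-smoothed loss of [6]. They obtained the pooled limit distribution when all batches are large and the bandwidths satisfy $(\ln N_j/N_j)^{1/3}\ll h_j\ll N_j^{-1/4}$. Related smoothed procedures were developed in [16] and [21]. Recently, [20] treated sparse high-dimensional models with many batches, again with bandwidths larger than $N_j^{-1/3}$.

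The upper bound on the bandwidth controls bias. The role of the lower bound is less clear, since on pooled data a zero bandwidth simply returns ordinary QR. *How much of the smoothing does the renewable estimator need, and what does it do when given less?*

The stochastic approximation literature does not answer this. Recursive quantile estimation with an estimated density in the gain goes back at least to [17]. Analyses of stochastic Newton methods assume or enforce bounds on the eigenvalues of the estimated Hessian [2, 9]. In [19], a recursive density estimate is allowed any bandwidth exponent below one, but it is not fed back into the recursion. These works give conditions for regular behaviour. To our knowledge, the behaviour of the renewable recursion after its Hessian estimate breaks down has not been determined.

We take $h_j\asymp N_j^{-\gamma}$ with $\gamma>1/4$, batches of bounded size, and the regularity conditions of Section 2.3. Our contributions are as follows.

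(1) We locate the threshold. The estimator is always strongly consistent, and it is first-order equivalent to the pooled estimator exactly when $\gamma<1$.

(2) Our main result is the exact rate exponent for $\gamma>1$: the error is $(\ln N_b)^{-\kappa/\ln\gamma+o(1)}$ almost surely. Thus the bandwidth $N^{-0.99}$ gives the root-$N$ rate, while $N^{-1.01}$ gives no polynomial rate.

(3) We identify the mechanism. For $\gamma>1$, all but a bounded part of the Hessian comes from about $p\ln\ln N_b/\ln\gamma$ observations. These replace one another in turn, much as basic observations do in a simplex algorithm, and their limiting Markov chain determines $\kappa$.

**Table 1.** Results for renewable smoothed QR with $h_j\asymp N_j^{-\gamma}$.

| Reference | Batch sizes | Exponent | Conclusion |
|---|---|---|---|
| [10] | $n_j\to\infty$ | $1/4<\gamma<1/3$ | Pooled limit distribution |
| [20] (sparse model) | $n_j\gtrsim(\ln p)^2$ | $1/4\le\gamma<1/3$ | Pooled error rates |
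| This paper | Bounded | $1/4<\gamma<1$ | Equivalent to the pooled estimator |
| This paper | Bounded | $\gamma=1$ | Consistent, not equivalent |
| This paper | Bounded | $\gamma>1$ | Error $(\ln N_b)^{-\kappa/\ln\gamma+o(1)}$ |

Section 2 defines the estimator and gives the threshold. Section 3 gives the logarithmic rate, and Section 4 is a short discussion. The proofs are in the Appendix.

## 2. Renewable parameter estimation

### 2.1. Standard smoothing quantile regression

All observations are i.i.d. from (1.1), and $p$ is fixed. For a kernel $K$, let $\psi(u)=\int_{-\infty}^uK(t)\,dt-\tau$ and

$$U(D;\beta;h)=\sum_{i\in D}X_i\,\psi\Big(\frac{X_i^\top\beta-Y_i}{h}\Big),\qquad J(D;\beta;h)=\frac1h\sum_{i\in D}X_iX_i^\top K\Big(\frac{X_i^\top\beta-Y_i}{h}\Big).$$

The pooled estimator $\hat\beta_b^*$ solves $\sum_{j\le b}U(D_j;\beta;h_b)=0$. Let $f(\cdot|x)$ be the conditional density of $\varepsilon$, and put

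$$\Omega=E\{f(0|X)XX^\top\},\qquad \Sigma=E(XX^\top),\qquad S_b=\sum_{j\le b}\sum_{i\in D_j}X_i\{I(\varepsilon_i<0)-\tau\}.$$

Under the conditions below, a mean and variance calculation shows that the pooled score at $\beta_0+t/\sqrt{N_b}$ equals $S_b+\sqrt{N_b}\{\Omega t+o_p(1)\}$. The usual convexity argument [14] then gives, for every $\gamma>1/4$,

$$N_b(\hat\beta_b^*-\beta_0)=-\Omega^{-1}S_b+o_p(\sqrt{N_b}).\tag{2.1}$$

### 2.2. Smoothing quantile regression for streaming data sets

The renewable estimator of [10, Eq. (2.10)] is defined for $b\ge2$ by

$$\hat J_{b-1}(\hat\beta_b-\hat\beta_{b-1})+U(D_b;\hat\beta_b;h_b)=0,\qquad \hat J_b=\hat J_{b-1}+J(D_b;\hat\beta_b;h_b).\tag{2.2}$$

We allow $\hat\beta_1$ and $\hat J_1$ to be any functions of $D_1$ with $\hat J_1$ positive definite. The first equation then has a unique root, and $\hat\beta_b$ denotes this exact root. Note that the Hessian of $D_b$ is evaluated at an estimate that has already been fitted to $D_b$.

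### 2.3. Large sample properties

We use the following conditions, in which $c$ and $C$ are positive constants.

**C1.** $K$ is a continuous, even probability density with $K(u)\le Ce^{-c|u|}$.

**C2.** Uniformly in $x$, the density $f(y|x)$ is bounded, Lipschitz in $y$, and bounded away from zero on bounded sets of $y$. For each $r>0$ and $\delta\in(0,1)$, there is a $C$ such that $f(y+t|x)\le Cf(y|x)^{1-\delta}$ whenever $|t|\le r$.

**C3.** $X$ is bounded, and $P(|v^\top X|\le t)\le Ct^c$ for all unit vectors $v$ and all $t>0$.

**C4.** The batch sizes and bandwidths are nonrandom, $1\le n_j\le\bar n$ for $j\ge2$, and $h_j\asymp N_j^{-\gamma}$ with $\gamma>1/4$.

**Remark 2.1.** Condition C1 covers the Gaussian and Epanechnikov kernels. Condition C2 covers normal, logistic, Laplace and Student errors, with a scale $\sigma(x)$ bounded away from zero and infinity. Condition C3 holds for $X\equiv1$, and for an intercept together with bounded covariates having a bounded joint density.

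**Theorem 2.1.** *Suppose that C1–C4 hold.*

*(i) $\hat\beta_b\to\beta_0$ almost surely.*

*(ii) $\sqrt{N_b}(\hat\beta_b-\hat\beta_b^*)\to0$ in probability if and only if $\gamma<1$. In that case $\hat J_b/N_b\to\Omega$ almost surely, and*

$$\sqrt{N_b}(\hat\beta_b-\beta_0)\xrightarrow{L}\mathcal N\big(0,\tau(1-\tau)\Omega^{-1}\Sigma\Omega^{-1}\big).$$

Consistency therefore survives arbitrarily large $\gamma$. The next section shows how slow it becomes.

## 3. Renewable estimation below the bandwidth threshold

### 3.1. The limiting pivot chain

We begin with a heuristic for $X\equiv1$ and $\gamma>1$. An update moves the estimate by an amount of order $1/\hat J$. With probability about $f(0)/\hat J$, a new observation lies within this step, and the estimate stops almost exactly on it. We call this a *contact*. A contact at time $N$ raises $\hat J$ to order $N^\gamma$, so the next contact occurs at a time of order $N^\gamma$. There are thus about $\ln\ln N/\ln\gamma$ contacts by time $N$.

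Between contacts, the error contracts at rate $f(0)/\hat J$, which is also the rate at which contacts occur. Each interval therefore multiplies the error by $e^{-\eta}$, where $\eta$ is standard exponential, however many observations it contains.

In dimension $p$, the latest $p-1$ contacts confine the estimate to a line. To describe this, let $\mu$ be the image of the measure $f(0|x)P_X(dx)$ under $x\mapsto\Omega^{-1/2}x$, so that $\int zz^\top\mu(dz)=I$. The state of the *pivot chain* is a linearly independent tuple $(Z_{k-p+2},\ldots,Z_k)$. Let $v_k$ be a unit vector orthogonal to it, with $v_k=1$ if $p=1$. The chain drops its oldest vector and appends

$$Z_{k+1}\sim(v_k^\top z)^2\mu(dz).\tag{3.1}$$

Let $\pi$ be the law proportional to $\mathrm{vol}(z_1,\ldots,z_{p-1})^2\prod_i\mu(dz_i)$. Appending (3.1) to a draw from $\pi$ gives the symmetric law proportional to $\det(z_1,\ldots,z_p)^2\prod_i\mu(dz_i)$, so $\pi$ is stationary. These are volume sampling laws [5]. Determinant weights also arise for the observations interpolated by ordinary QR [11, 12].

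Take standard exponential variables $\eta_k$, independent of each other and of the stationary chain. Define

$$M_k=I-(1-e^{-\eta_k})v_kv_k^\top,\qquad \kappa=-p\lim_{m\to\infty}\frac1mE\ln\|M_{m-1}\cdots M_0\|,\tag{3.2}$$

where the norm is the operator norm. The limit exists by subadditivity.

### 3.2. Large sample properties

Formally, call observation $i\in D_j$ a contact if $|Y_i-X_i^\top\hat\beta_j|\le h_j\ln^2j$.

**Theorem 3.1** (Logarithmic rate). *Suppose that C1–C4 hold with $\gamma>1$. Then $0<\kappa\le1$, and almost surely*

$$\lim_{b\to\infty}\frac{\ln\|\hat\beta_b-\beta_0\|}{\ln\ln N_b}=-\frac{\kappa}{\ln\gamma}.$$

*Moreover, almost surely the first $b$ batches contain $p\ln\ln N_b/\ln\gamma+O(1)$ contacts, and all other observations together contribute $O(1)$ to $\hat J_b$.*

The exponent does not depend on the kernel, the batch sizes, the starting values or the constant in the bandwidth. With one coefficient we also obtain a limit distribution.

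**Theorem 3.2** (One coefficient). *Under the conditions of Theorem 3.1 with $p=1$, we have $\kappa=1$, and the sign of $\hat\beta_b-\beta_0$ is almost surely constant for large $b$. With $\ell_b=\ln\ln N_b/\ln\gamma$,*

$$\ell_b^{-1/2}\big(\ln|\hat\beta_b-\beta_0|+\ell_b\big)\xrightarrow{L}\mathcal N(0,1).$$

**Remark 3.1.** The sandwich covariance estimate $\tau(1-\tau)\hat J_b^{-1}(\sum_iX_iX_i^\top)\hat J_b^{-1}$ is $o(N_b^{-1}\ln^4N_b)$ by Lemma 3. Hence, under the conditions of Theorem 3.1, its Wald region at any fixed level almost surely excludes $\beta_0$ for all large $b$.

## 4. Discussion

Under C1–C4, the pooled estimator has the same first-order behaviour for every $\gamma>1/4$, whereas the renewable estimator changes character at $\gamma=1$. Beyond that point it gives excessive weight to the few observations that it has just interpolated. This does not conflict with the theorem of [10], whose bandwidths are much larger.

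Our proofs do not cover unbounded batch sizes, growing dimension, or designs with indicator covariates, which violate C3. At $\gamma=1$ we prove consistency and the failure of equivalence, but do not identify the rate. For $p\ge2$ we have no closed form for $\kappa$.

## Appendix A. Proof of main results

The recursion is equivariant under linear changes of the covariates, so we take $\Omega=I$. We condition on an event determined by $D_1$, of probability arbitrarily close to one, on which $\hat\beta_1$, $\hat J_1$ and $\hat J_1^{-1}$ are bounded. The constants $c,C$ are nonrandom and may change between occurrences. In almost sure statements, constants hidden in $O(\cdot)$ may be random. Note that $N_j\asymp j$.

Let $\mathcal F_j$ be the history after batch $j$, and write

$$\theta_j=\hat\beta_j-\beta_0,\qquad \Delta_j=\theta_j-\theta_{j-1},\qquad B_j=\hat J_j^{-1},\qquad a_j=\operatorname{tr}B_j.$$

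The sequence $a_j$ is nonincreasing. Let $Q(\theta)=E\{\rho_\tau(\varepsilon-X^\top\theta)-\rho_\tau(\varepsilon)\}$, with gradient $g$ and Hessian $H(\theta)=E\{f(X^\top\theta|X)XX^\top\}$. Both $g$ and $H$ are bounded and Lipschitz, with $g(0)=0$ and $H(0)=I$. On bounded sets $H\succeq cI$, so $Q(\theta)\asymp\|\theta\|^2\asymp\|g(\theta)\|^2$ there. By convexity, $\|\theta\|\le C\{Q(\theta)^{1/2}+Q(\theta)\}$ everywhere.

We use two standard facts besides the Borel–Cantelli lemmas and the martingale strong law. The first is the Robbins–Siegmund theorem [15]. Suppose that $V_j\ge0$ is adapted and $E(V_j|\mathcal F_{j-1})\le V_{j-1}-A_j+R_j$, where $A_j,R_j\ge0$ are predictable and $\sum R_j<\infty$ almost surely. Then almost surely $V_j$ converges and $\sum A_j<\infty$.

The second concerns a filtration $(\mathcal G_k)$ and $\mathcal G_\infty$-measurable variables $V_k\in[0,1]$:

$$\limsup_kE(V_k|\mathcal G_k)\le\limsup_kV_k\quad\text{almost surely}.\tag{A.1}$$

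It follows by applying martingale convergence to $\sup_{k\ge l}V_k$; see [1].

Consider first one update from a given state $(\theta,B)$ to $(\theta^+,B^+)$, with $n\le\bar n$ observations and bandwidth $h$. Put $u_i=(X_i^\top\theta^+-\varepsilon_i)/h$ and $w_i=K(u_i)/h$. Then

$$\Delta=-B\sum_iX_i\psi(u_i),\qquad (B^+)^{-1}=B^{-1}+\sum_iw_iX_iX_i^\top.$$

In particular, $|x^\top\Delta|\le C\|Bx\|$ for all $x$. For $u\in\mathbb R$, define the *auxiliary update* $(\theta^u,B^u)$ by updating the state $(\theta-\psi(u)BX_1,B)$ with observations $2,\ldots,n$ only.

**Lemma 1.** *Given $X_1$ and observations $2,\ldots,n$, the variable $u_1$ has density*

$$f(X_1^\top\theta^u-hu\,|\,X_1)\,\{h+K(u)X_1^\top B^uX_1\}.\tag{A.2}$$

**Proof of Lemma 1.** By uniqueness of the update, $u_1=u$ if and only if $\varepsilon_1=X_1^\top\theta^u-hu$. Implicit differentiation gives $d\theta^u/du=-K(u)B^uX_1$. Thus $u\mapsto X_1^\top\theta^u-hu$ is a decreasing bijection of $\mathbb R$, and (A.2) is the change of variables formula. ∎

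**Lemma 2.** *For a sufficiently large constant $r$, let $f^*$ and $f_*$ be the supremum and infimum of $f(\cdot|X)$ on $[X^\top\theta-r,X^\top\theta+r]$. Put $d=E(f^*\|BX\|^2)\le Ca^2$. Then*

$$\Delta=-B[n\{g(\theta)+e\}+\chi],\qquad\|e\|^2\le C(d+h^4),\tag{A.3}$$

*where $e$ is determined by the state and $\chi$ is bounded with mean zero. Moreover,*

$$EQ(\theta^+)\le Q(\theta)-\tfrac34n\,g(\theta)^\top Bg(\theta)+Cd+Cah^4,\tag{A.4}$$

$$E(a-a^+)\ge cE(f_*\|BX\|^2),\qquad E\|\Delta\|^2\ge ca^2.\tag{A.5}$$

**Proof of Lemma 2.** The value $\psi(u_i)$ lies between the two values $\psi\{(X_i^\top\theta\pm C\|BX_i\|-\varepsilon_i)/h\}$. Given $X_i$, both have mean

$$P(\varepsilon_i\le X_i^\top\theta|X_i)-\tau+O(f^*\|BX_i\|+h^2).$$

Taking $\chi$ to be the centred version of $\sum_iX_i\psi(u_i)$ proves (A.3). The inequality $|x^\top\Delta|\le C\|Bx\|$ also gives $\Delta^\top H(\theta+t\Delta)\Delta\le Cd$ for $0\le t\le1$. Taylor's formula and $-g^\top Be\le\frac14g^\top Bg+e^\top Be$ yield (A.4).

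Call observation $i$ *remote* if $|\varepsilon_i-X_i^\top\theta|\ge r$. By C2, this has probability at least $c$ given $X_i$, uniformly in $\theta$. Steps are bounded, so for large $r$ a remote observation has $w_i\le C$, also in auxiliary updates. It further has $|\psi(u_i)|\ge c$, with the sign of $X_i^\top\theta-\varepsilon_i$.

The Sherman–Morrison formula gives

$$a-a^+\ge\frac{K(u_1)\|BX_1\|^2}{h+K(u_1)X_1^\top BX_1}.$$

If observations $2,\ldots,n$ are remote, then $B^u\succeq cB$. Integrating against (A.2) over a fixed interval of $K$-mass at least $1/2$ proves the first part of (A.5).

Finally, let $v$ be a leading unit eigenvector of $B$. By C3, for one choice of sign $s$, each observation has probability at least $c$ of being remote with $s\,v^\top X_i\operatorname{sign}(X_i^\top\theta-\varepsilon_i)\ge c$. If all $n$ observations have this property, then $|v^\top\Delta|\ge ca$. ∎

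**Lemma 3.** *Almost surely, $Q(\theta_j)$ converges, $\sum_jg(\theta_j)^\top B_jg(\theta_j)<\infty$, and $a_j=o(j^{-1}\ln^2j)$. With $\sigma_L=\inf\{j:\|\theta_j\|>L\}$, we have $E(a_j;\sigma_L>j)\le C_L/j$, and $P(\sigma_L=\infty)\to1$ as $L\to\infty$.*

**Proof of Lemma 3.** Let $\delta=1/20$. Applying C2 with exponent $1-\delta/4$, separately for $f_*\ge j^{-4}$ and $f_*<j^{-4}$, gives $f^*\le C(j^\delta f_*+j^{-2})$. By (A.5), the value $d_j$ of $d$ at update $j$ satisfies

$$d_j\le Cj^\delta E(a_{j-1}-a_j|\mathcal F_{j-1})+Cj^{-2}.\tag{A.6}$$

Hence $\sum_{j\le m}Ed_j\le Cm^\delta$. Let $\sigma=\sigma_{m^{2\delta}}$. Summing (A.4) up to $m\wedge\sigma$, and using (A.3) and $\sum h_j^4<\infty$, gives

$$P(\sigma\le m)\le Cm^{-\delta},\qquad E\sum_{j\le m\wedge\sigma}\|E(\Delta_j|\mathcal F_{j-1})\|^2\le Cm^\delta.$$

Now sum the identity $\|\Delta_j\|^2=\|\theta_j\|^2-\|\theta_{j-1}\|^2-2\theta_{j-1}^\top\Delta_j$ up to $m\wedge\sigma$. By (A.5) and the Cauchy–Schwarz inequality,

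$$mE(a_m^2;\sigma>m)\le Cm^{4\delta}+Cm^{2\delta+(1+\delta)/2}\le Cm^{5/8}.$$

Thus $P(a_m>m^{-1/10})\le Cm^{-\delta}$. Borel–Cantelli along powers of two and monotonicity give $a_j=O(j^{-1/10})$.

Up to the first time that $a_j>Mj^{-1/10}$, the sum $\sum j^\delta(a_{j-1}-a_j)$ is bounded by a constant depending on $M$. The corresponding sum of conditional means is therefore finite. Letting $M\to\infty$ and using (A.6) gives $\sum d_j<\infty$ almost surely. Robbins–Siegmund applied to (A.4) proves the first two assertions, and hence $\sup_j\|\theta_j\|<\infty$.

Before $\sigma_L$, (A.5) gives $E(a-a^+)\ge c_La^2$. By Jensen's inequality, $x_j=E(a_j;\sigma_L>j)$ satisfies $x_{j+1}\le x_j-c_Lx_j^2$, so $x_j\le C_L/j$. Markov's inequality at level $j^{-1}\ln^{3/2}j$, along powers of two, completes the proof. ∎

We record one more consequence of (A.4). If $\gamma\ge1$, $m\le i\le j\le2m$ and $m^{-1}\le\bar a\le m^{-1/2}$, then

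$$E(\|\theta_j\|\mid\mathcal F_i)\le C\bar a\sqrt m\quad\text{on }\{a_i\le\bar a,\ \|\theta_i\|\le\bar a\sqrt m\}.\tag{A.7}$$

Indeed, on this event $E\{Q(\theta_j)|\mathcal F_i\}\le Cm\bar a^2$.

**Proof of Theorem 2.1.** For $\gamma>1$, the assertions follow from (2.1) and Theorem 3.1, whose proof does not use the present theorem. Let $\gamma\le1$.

(i) By (A.2), $Ew_1\le C(1+a/h)$. Lemma 3 then gives $E(\operatorname{tr}\hat J_m;\sigma_L>m)\le C_Lm$. By Fatou's lemma, $\liminf_m\operatorname{tr}\hat J_m/m<\infty$ almost surely. Since the trace is nondecreasing, $\sum_j1/\operatorname{tr}\hat J_j=\infty$. As $g^\top Bg\ge\|g\|^2/\operatorname{tr}\hat J$, Lemma 3 forces $\liminf_j\|g(\theta_j)\|=0$. The limit of $Q(\theta_j)$ is therefore zero.

(ii) The bracketing of $\psi(u_i)$ in the proof of Lemma 2 also gives

$$E\{\|\chi_j-(S_j-S_{j-1})\|^2|\mathcal F_{j-1}\}\le C(\|\theta_{j-1}\|+a_{j-1}+h_j)\to0.\tag{A.8}$$

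*The case $\gamma<1$.* Here $a_{j-1}/h_j\to0$. From (A.2),

$$E(w_1X_1X_1^\top)=H(\theta)+O(h+a/h),\qquad Ew_1^2\le Ch^{-1}(1+a/h).$$

Since $\sum_jj^{-2}h_j^{-1}<\infty$, the martingale strong law gives $\hat J_j/N_j\to I$.

Stop at the first $j\ge j_0$ at which $\|\theta_j\|+\|N_jB_j-I\|$ exceeds a small constant. The probability of ever stopping tends to zero as $j_0\to\infty$. Before stopping, (A.4) gives

$$E\{Q(\theta_{j+1})|\mathcal F_j\}\le\{1-5n_{j+1}/(4N_j)\}Q(\theta_j)+Cj^{-2}.$$

Thus $E\{Q(\theta_j);\text{not yet stopped}\}=O(1/j)$, and $\sum_{j\le b}\|\theta_j\|=O_p(\sqrt b)$. The $j$th increment of $N_j\theta_j+S_j$ is

$$n_j\{\theta_{j-1}-N_jB_{j-1}g(\theta_{j-1})\}-n_jN_jB_{j-1}e_j+\{S_j-S_{j-1}-N_jB_{j-1}\chi_j\}.$$

The first term is $o(1)\|\theta_{j-1}\|$ and the second is $o(j^{-1/2})$. The third is a martingale difference whose conditional variance tends to zero by (A.8). Hence

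$$N_b\theta_b=-S_b+o_p(\sqrt b).\tag{A.9}$$

Together with (2.1) and the central limit theorem, this proves the assertions for $\gamma<1$.

*The case $\gamma=1$.* Suppose that (A.9) holds. For $0<\delta<1$, put $b'=b+\lceil\delta b\rceil$ and $G=S_{b'}-S_b$. Write $R=O^*(r)$ if $\lim_{M\to\infty}\sup_\delta\limsup_bP(\|R\|>Mr)=0$. By (A.9),

$$\theta_{b'}-\theta_b=-G/N_b+O^*(\delta b^{-1/2}).$$

Both $ba_b$ and $\sqrt b\,\|\theta_b\|$ are tight. On the event that both are at most $M$, (A.7) shows that the drift in (A.3), summed over $b<j\le b'$, has mean norm at most $C_M\delta b^{-1/2}$. Also $a-a^+\le Ca^2\sum_iw_i$, so $E(a_b-a_{b'}|\mathcal F_b)\le C_M\delta/b$. The martingale $\sum_{b<j\le b'}(B_{j-1}-B_b)\chi_j$ thus has second moment at most $C_M\delta^2/b$. With (A.8), this gives

$$\theta_{b'}-\theta_b=-B_bG+O^*(\delta b^{-1/2}).$$

The vector $G/\sqrt{N_{b'}-N_b}$ is independent of $B_b$ and has a nondegenerate normal limit. Comparing the two displays gives $N_bB_b-I=O^*(\sqrt\delta)$. Since $\delta$ is arbitrary, $\hat J_b/N_b\to I$ in probability. Therefore $\operatorname{tr}(\hat J_{b'}-\hat J_b)\le2p\bar n\delta b$ with probability tending to one.

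However, while $\|\theta_{j-1}\|\le1$, (A.2) gives each batch in $(b,b']$ conditional probability at least $c/b$ that $K(u_1)\|X_1\|^2\ge c$. Such a batch adds at least $c_0b$ to the trace, where $c_0$ does not depend on $\delta$. By (i), the probability that this happens has lower limit at least $1-e^{-c\delta}$. This is a contradiction when $2p\bar n\delta<c_0$. ∎

From now on $\gamma>1$. We first couple the contacts with a point process.

A contact in batch $j$ is an observation with $|u_i|\le R=\ln^2j$. By C1, every other observation has $w_i\le Cj^{-2}$, so the non-contacts contribute a bounded total to $\hat J$. By (A.2), a given observation is a contact with probability at most $q=C(a+hR)$. It follows that $\sum a_j=\infty$ almost surely. Otherwise there would be finitely many contacts, and $a_j$ would stay bounded away from zero.

The same bound $q$ applies in auxiliary updates. Inserting it in (A.2) shows that two contacts in one batch have probability at most $Cq^2$. It also gives $E(B^u|X_1)=B+O(aq)$, since $B^u=B+O(a^2)$ when the auxiliary update has no contact. For $|u|\le R$, the density factor in (A.2) is $f(X_1^\top\theta|X_1)+O(q)$.

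Fix $L$, let the constants depend on $L$, and put $\bar\theta_j=\theta_jI(\|\theta_j\|\le L)$. Define

$$\nu_j(dx,du)=n_jf(x^\top\bar\theta_{j-1}|x)\,x^\top B_{j-1}x\,P_X(dx)K(u)\,du.\tag{A.10}$$

When $\|\theta_{j-1}\|\le L$, the preceding bounds show that the conditional law of the set of contact pairs $(X_i,u_i)$ is within total variation distance

$$C(a_{j-1}^2+h_j\ln^2j+j^{-2})$$

of a Poisson configuration with intensity $\nu_j$. These distances are almost surely summable by Lemma 3. Couple the two configurations maximally in each batch, enlarging $\mathcal F_j$ accordingly, and give each Poisson point an independent uniform time in $(j-1,j)$.

List the points in time order as $(T_k,Z_k,\omega_k)$, and put $t_k=\lceil T_k\rceil$. On $\{\sigma_L=\infty\}$, these points are eventually exactly the contacts, with at most one per batch. Reveal points when they occur and batch $j$ at time $j$, and let $\mathcal G_k$ be the history at $T_k$.

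The compensator $\Lambda$ of the point count is continuous and unbounded. Its slope on $(j-1,j)$ is $n_j\operatorname{tr}\{B_{j-1}H(\bar\theta_{j-1})\}\asymp a_{j-1}$. A simple point process, timed by a continuous unbounded compensator, is a unit Poisson process [3]. Consequently:

- Given $\mathcal G_k$, the variable $\eta_k=\Lambda(T_{k+1})-\Lambda(T_k)$ is standard exponential.
- Given the history just before $T_{k+1}$, which includes $\eta_k$, the mark $(Z_{k+1},\omega_{k+1})$ has the normalized law (A.10) with $j=t_{k+1}$. In particular, $\omega_{k+1}$ has density $K$, and $Z_{k+1}$ has density at most $C$ with respect to $P_X$.

Define $v_k$ and $M_k$ from these $Z_k$ and $\eta_k$ as in Section 3.1. Put $\alpha_k=a_{t_k}$ and $y_k=\theta_{t_k-1}$, and note that $y_k$ is $\mathcal G_k$-measurable. *Pathwise statements about the recursion below hold almost surely on $\{\sigma_L=\infty\}$, for all large $k$.* By Lemma 3, this suffices. The letter $\rho$ denotes a positive number that may be random.

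**Lemma 4.** *We have*

$$\ln\ln T_k=\frac kp\ln\gamma+O(1),\qquad\liminf_k\frac{\ln T_{k+1}}{\ln T_k}>1,\qquad\|B_{t_k}/\alpha_k-v_kv_k^\top\|\le T_k^{-\rho}.$$

**Proof of Lemma 4.** Since $\Lambda(T_k)\sim k$ and $\Lambda(t)=o(\ln^3t)$, we have $T_k\ge\exp(k^{1/3})$. Put

$$\zeta_k=\det(Z_{k-p+1},\ldots,Z_k)^2\min_{k-p<i\le k}K(\omega_i).$$

The absolute determinant is a product of distances to the spans of earlier vectors. Also $P\{K(\omega_i)\le t\}\le\sqrt t\int\sqrt K$. Hence C3 gives $P(\zeta_k\le t|\mathcal G_{k-p})\le Ct^c$. By Borel–Cantelli, $\zeta_k\ge k^{-C}$ and $k^{-2}\le\eta_k\le2\ln k$.

Non-contacts have bounded total weight, so

$$B_j=B_{t_k}+O(\alpha_k^2),\qquad t_k\le j<t_{k+1}.\tag{A.11}$$

The interval $(T_k,t_k]$ contributes only $O(a_{t_k-1})=o(k^{-2})$ to $\eta_k$. Therefore, with nonrandom constants,

$$T_{k+1}-T_k\asymp\eta_k/\alpha_k\asymp\eta_k\lambda_{\min}(\hat J_{t_k}).$$

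Contact $i$ has weight of order $K(\omega_i)T_i^\gamma$. The latest $p$ contacts give $\lambda_{\min}(\hat J_{t_k})\ge c\zeta_kT_{k-p+1}^\gamma$. In particular, $T_{k+p}/T_k$ grows faster than every power of $k$. Testing with $v_k$ now gives

$$\lambda_{\min}(\hat J_{t_k})\le O(1)+C\sum_{i\le k-p+1}T_i^\gamma\le CT_{k-p+1}^\gamma.\tag{A.12}$$

Set $\xi_k=\ln T_{k+1}-\gamma\ln T_{k-p+1}$ and $\bar\eta_k=1+\eta_{k-p+1}+\cdots+\eta_k$. Bound $T_{k+1}$ below by the last waiting time, and write it as $T_{k-p+1}$ plus the last $p$ waiting times for an upper bound. This gives

$$\ln(c\eta_k\zeta_k)\le\xi_k\le\ln(C\bar\eta_k).$$

Thus $\xi_k=O(\ln k)$, and the following limit exists:

$$W_k=\lim_m\gamma^{-m}\ln T_{k+mp}=\gamma\ln T_{k-p}+\sum_{m\ge0}\gamma^{-m}\xi_{k-1+mp}.$$

We have $W_k=\ln T_k+O(\ln k)>0$ and $W_{k+p}=\gamma W_k$, which proves the first assertion.

For the second, it suffices to prove $W_{k+1}>W_k$, a property that depends only on $k$ modulo $p$. We have

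$$W_{k+1}-W_k\ge\Xi_k:=\sum_{m\ge0}\gamma^{-m}\ln\frac{c\,\eta_{k+mp}\,\zeta_{k+mp}}{\bar\eta_{k-1+mp}}.$$

The variable $\eta_k$ appears in the numerator for $m=0$ and in the denominator for $m=1$. On $\{\eta_k\ge M\}$ with $M\ge1$, we have $\bar\eta_{k-1+p}\le\eta_k(2+\eta_{k+1}+\cdots+\eta_{k+p-1})$. Hence

$$\Xi_k\ge(1-1/\gamma)\ln M-\Xi_k',$$

where $\Xi_k'$ is the weighted sum of the absolute values of the remaining logarithms.

Conditioning on $\eta_k$ changes neither the laws of the other $\eta_i$ and $\omega_i$ nor the density bounds for the $Z_i$. So $E(\Xi_k'|\mathcal G_{k-p},\eta_k\ge M)\le C$, uniformly in $M$. For a large fixed $M$, Markov's inequality gives $P(\Xi_k>0|\mathcal G_{k-p})\ge e^{-M}/2$. By (A.1), $\Xi_k>0$ infinitely often in every residue class, as required.

Finally, for $k-p+2\le i\le k$, the quantity $Z_i^\top B_{t_k}Z_i$ is at most the reciprocal of the weight of contact $i$. With (A.12),

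$$Z_i^\top B_{t_k}Z_i/\alpha_k\le k^C(T_{k-p+1}/T_{k-p+2})^\gamma\le T_k^{-\rho}.$$

These $p-1$ vectors span $v_k^\perp$, and their matrix has smallest singular value at least $k^{-C}$. Since $B_{t_k}/\alpha_k$ is positive definite with trace one, the last assertion follows after decreasing $\rho$. ∎

The next lemma prevents the error from being small enough for later sampling noise to matter.

**Lemma 5.** *For every $\delta>0$, we have $\|y_k\|\ge T_k^{-1/2-\delta}$ for all large $k$.*

**Proof of Lemma 5.** Assume $\delta<1/4$. Let $m$ be a large power of two, $r=m^{-1/2-\delta}$ and $\bar a=m^{-1}\ln^2m$. Restrict all expectations to $\{a_m\le\bar a\}$, an event that holds eventually.

The function $\varphi(\theta)=(r^2+\|\theta\|^2)^{1/2}$ is convex and 1-Lipschitz, with Hessian at least $cI/r$ on $\{\|\theta\|\le2r\}$. Steps are at most $C\bar a\le r$. By (A.3) and (A.5), for $m\le j<2m$,

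$$E\{\varphi(\theta_{j+1})-\varphi(\theta_j)|\mathcal F_j\}\ge\frac{c\,a_j^2}{r}I(\|\theta_j\|\le r)-C\bar a(\|\theta_j\|+\bar a).$$

Sum from the first such $j$ with $\|\theta_j\|\le r$, and apply (A.7). This gives

$$E\sum_{m\le j<2m}a_j^2I(\|\theta_j\|\le r)\le Cr(1+m\bar a)\bar a\sqrt m\le Cm^{-1-\delta}\ln^4m.$$

By Cauchy–Schwarz, the same sum with $a_j$ in place of $a_j^2$ has mean at most $Cm^{-\delta/2}\ln^2m$. Summing over $m$ shows that $\sum_ja_jI(\|\theta_j\|\le j^{-1/2-\delta})<\infty$ almost surely. A point falls in $(j,j+1)$ with conditional probability at most $Ca_j$, so conditional Borel–Cantelli finishes the proof. ∎

The last lemma concerns only the pivot chain. It is analogous to the uniform convergence results for independent matrices in [8].

**Lemma 6.** *For the pivot chain started at $z$,*

$$\sup_z\sup_{\|x\|=1}\Big|\frac1mE_z\ln\|M_{m-1}\cdots M_0x\|+\frac\kappa p\Big|\to0.$$

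**Proof of Lemma 6.** The case $p=1$ is immediate. Otherwise, the state after $p$ steps has a density with respect to $P_X^{\otimes(p-1)}$ that is positive almost everywhere and bounded uniformly in $z$. Also $\pi$ is equivalent to this product measure. Hence the stationary chain is ergodic.

Each factor $M_i$ changes the logarithm of a norm by at most $\eta_i$. By discarding $p$ factors and using bounded convergence, it therefore suffices to prove uniformity in $x$ for $\pi$-almost every $z$.

The Furstenberg–Kesten theorem [7] states that the normalized logarithmic norm of a product of bounded, stationary ergodic matrices converges almost surely to the limit of its mean. So $A_m=M_{m-1}\cdots M_{3p}$ satisfies $m^{-1}\ln\|A_m\|\to-\kappa/p$ almost surely, for $\pi$-almost every $z$. Let $\Pi=M_{3p-1}\cdots M_0$, and let $x'$ be a leading right singular vector of $A_m$. Then

$$\|A_m\|\,|x'^\top\Pi x|\le\|A_m\Pi x\|\le\|A_m\|.\tag{A.13}$$

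Condition on all $Z_i$ and on $\eta_i$ for $i\ge3p$. Then $x'$ is fixed, and $x'^\top\Pi x$ is a polynomial in the independent uniform variables $1-e^{-\eta_i}$, $0\le i<3p$. We claim that almost surely this polynomial is nonzero for all unit vectors $x,x'$.

By the definition of $v_k$, the matrix

$$\big(v_{k+i}^\top Z_{k+l+1}\big)_{0\le i,l<p}\tag{A.14}$$

is triangular, and its diagonal is almost surely nonzero. Thus any $p$ consecutive $v_i$ form a basis. Choose $0\le i<p$ and $2p\le l<3p$ with $v_i^\top x\ne0$ and $v_l^\top x'\ne0$. By C3, the vectors $v_i,Z_{l-p+2},\ldots,Z_l$ are almost surely linearly independent for all such pairs $(i,l)$, so $v_l^\top v_i\ne0$. The product of variables $i$ and $l$ therefore has the nonzero coefficient $(x'^\top v_l)(v_l^\top v_i)(v_i^\top x)$. This proves the claim.

A nonzero polynomial vanishes only on a null set. By compactness of the unit sphere, $\sup_{x,x'}P(|x'^\top\Pi x|\le t\mid(Z_i))\to0$ as $t\downarrow0$. Hence (A.13) gives convergence in probability, uniformly in $x$. The bound $m^{-1}\sum_{i<m}\eta_i$ supplies uniform integrability. ∎

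**Proof of Theorem 3.1.** The statements about contacts follow from the coupling and Lemma 4. We prove the rate in three steps.

*Step 1. Motion between contacts.* Let $\phi_k$ solve

$$\phi_k'(s)=-v_kv_k^\top g(\phi_k(s)),\qquad\phi_k(0)=y_k.$$

Put $\tilde\eta_k=\alpha_k(N_{t_{k+1}-1}-N_{t_k})$. The proof of Lemma 4 gives $\tilde\eta_k\asymp\eta_k$ and $t_{k+1}-t_k\le k/\alpha_k$.

Over the $\lfloor k/\alpha_k\rfloor$ updates after $t_k$, the martingale $\sum_jB_{j-1}\chi_j$ has conditional variance at most $Ck\alpha_k$. By Doob's inequality and Borel–Cantelli, its norm stays below $k^2\sqrt{\alpha_k}$. The terms $e_j$, the error in (A.11) and the Euler discretization together contribute $O(k\alpha_k)$. The initial discrepancy $\theta_{t_k}-y_k$ is $O(a_{t_k-1})$.

Gronwall's inequality, with $e^{C\tilde\eta_k}\le k^C$, now gives for $t_k\le j<t_{k+1}$

$$\big\|\theta_j-\phi_k\big(\alpha_k(N_j-N_{t_k})\big)\big\|\le k^C\big\{\sqrt{\alpha_k}+a_{t_k-1}+\|B_{t_k}/\alpha_k-v_kv_k^\top\|\,\|y_k\|\big\}.$$

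By (A.11) and Lemma 3, $\sqrt{\alpha_k}\le T_{k+1}^{-1/2+o(1)}$ and $a_{t_k-1}\le T_k^{-1+o(1)}$. Lemmas 4 and 5 therefore yield

$$\big\|\theta_j-\phi_k\big(\alpha_k(N_j-N_{t_k})\big)\big\|\le T_k^{-\rho}\|y_k\|.\tag{A.15}$$

Since $\|\phi_k'\|\le C\|\phi_k\|$, it follows that

$$\ln\|\theta_j\|=\ln\|y_k\|+O(\ln k),\qquad t_k\le j<t_{k+1}.\tag{A.16}$$

*Step 2. Exponential decay in $k$.* Along $\phi_k$, the function $b_k(s)=v_k^\top g(\phi_k(s))$ satisfies

$$b_k'=-\{v_k^\top H(\phi_k)v_k\}\,b_k,\qquad\frac{d}{ds}Q(\phi_k)=-b_k^2.\tag{A.17}$$

With (A.15), this gives $Q(y_{k+1})\le\{1+o(1)\}Q(y_k)$.

Call $k$ *good* if $1\le\eta_{k+i}\le2$ and $|v_{k+i}^\top Z_{k+i+1}|\ge c_1$ for $0\le i<p$. For small $c_1$, this has probability at least $c$ given $\mathcal G_k$. By the martingale strong law, the good indices have positive lower density among the multiples of $p$.

For good $k$, the triangular form (A.14) gives $|\det(v_k,\ldots,v_{k+p-1})|\ge c$. Let $\bar b=\max_{0\le i<p}|b_{k+i}(0)|$. By (A.15) and (A.17), $\|y_{k+i}-y_k\|\le C\bar b+o(\|y_k\|)$ for $i<p$. Hence

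$$\|y_k\|\le C\max_{0\le i<p}|v_{k+i}^\top g(y_k)|\le C\bar b+o(\|y_k\|).$$

Again by (A.17), one of these $p$ intervals decreases $Q$ along its flow by at least $c\bar b^2$. Thus $Q(y_{k+p})\le(1-c)Q(y_k)$ for good $k$, and consequently $\|y_k\|=O(e^{-ck})$.

*Step 3. The exponent.* We have $g(\theta)=\theta+O(\|\theta\|^2)$ and $H(\theta)=I+O(\|\theta\|)$. By Step 2, (A.11) and the formula for the slope of $\Lambda$, we get $\tilde\eta_k=\eta_k+O(e^{-ck})$. Linearizing the flow in (A.15) gives

$$y_{k+1}=M_ky_k+O(e^{-ck}\|y_k\|).\tag{A.18}$$

Since $\|M_k^{-1}\|\le k^2$, for each fixed $m$ we obtain

$$\ln\|y_{k+m}\|-\ln\|y_k\|=V_k+o(1),\qquad V_k=\ln\frac{\|M_{k+m-1}\cdots M_ky_k\|}{\|y_k\|}.$$

By (A.11), Lemma 4 and Step 2, the total variation distance between the conditional law (A.10) of $Z_{k+1}$ and the transition (3.1) tends to zero. Given $\mathcal G_k$, compare the law of $(\eta_k,Z_{k+1},\ldots,\eta_{k+m-1},Z_{k+m})$ with that of the pivot chain started from the same state. Their distance is at most the conditional mean of the sum of the $m$ one-step distances, and this tends to zero by (A.1).

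Under both laws, $|V_k|\le\eta_k+\cdots+\eta_{k+m-1}$, so second moments are bounded. Lemma 6 gives

$$\limsup_k|m^{-1}E(V_k|\mathcal G_k)+\kappa/p|\le\delta_m,$$

where $\delta_m\to0$ is nonrandom. Apply the martingale strong law along multiples of $m$, fill in the other indices by (A.16), and let $m\to\infty$. This yields

$$k^{-1}\ln\|y_k\|\to-\kappa/p.$$

For $t_k\le b<t_{k+1}$, Lemma 4 gives $\ln\ln N_b=(k/p)\ln\gamma+O(1)$. With (A.16), this proves the stated limit.

Step 2 shows that $\kappa>0$. Since $\|M_{m-1}\cdots M_0\|^p\ge\prod_{i<m}\det M_i=\exp(-\sum_{i<m}\eta_i)$, we also have $\kappa\le1$. ∎

**Proof of Theorem 3.2.** For $p=1$ we have $M_k=e^{-\eta_k}$, so $\kappa=1$. The flow preserves signs, and $|\phi_k(s)|\ge k^{-C}|y_k|$ for $s\le\tilde\eta_k$. By (A.15), the sign of $\theta_j$ is eventually constant.

Equation (A.18) gives $\ln|y_k|=-\sum_{i<k}\eta_i+O(1)$. For $t_k\le b<t_{k+1}$ we have $k=\ell_b+O(1)$. By (A.16), on $\{\sigma_L=\infty\}$,

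$$\ln|\theta_b|=-\sum_{i\le\ell_b}\eta_i+O(\ln\ell_b).$$

The $\eta_i$ are independent standard exponentials. Applying the central limit theorem and then letting $L\to\infty$ completes the proof. ∎
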